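# On the finite termination and attainable order of damped methods with modified right-hand side vector

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how quickly the damping parameters can make the Damped Secant method, and its Newton-like version, solve a linear system. For generic data in $\mathbb C^d$, $d\ge 2$, complex parameters can force termination from every starting point in $N=d(d+1)/2$ steps, and not in fewer. The number of optimal choices is $N!\prod_{k=1}^d k^k(k-1)!/(2k-1)!$. All of them are real on an open set of real data. Under an invertibility assumption, we also characterize the real data for which real parameters give termination at all.

For nonlinear equations with generic real data, no prescribed real sequence whose linearized steps are uniform contractions guarantees an R-order above $2^{1/N}$. On an open set of data, the Newton-like version attains this order and the secant version attains at least $2^{1/(N+1)}$.

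**Keywords:** Damped Secant method, finite termination, matrix pencil, local convergence, R-order

**AMS 2020:** 65H10, 65F10, 15A22

## 1 Introduction

This study deals with the iterative computation of a solution $x^*$ of

$$F(x)=0, \tag{1.1}$$

where $F$ is a differentiable map from an open convex set $D\subseteq\mathbb K^d$ into $\mathbb K^d$. Here $\mathbb K$ is $\mathbb R$ or $\mathbb C$, $d\ge2$, and $J=F'(x^*)$ is invertible.

Factoring a new matrix at each step is often the main cost of Newton's method. One can instead keep a fixed invertible matrix $A$ and correct the right-hand side. Argyros, Cordero, Magreñán and Torregrosa [3] analyzed the Damped Secant method

$$x_{n+1}=x_n-A^{-1}\big(I-\alpha_n([x_{n-1},x_n;F]-A)\big)F(x_n), \tag{1.2}$$

where the divided difference satisfies $[x,y;F](x-y)=F(x)-F(y)$. It is the derivative-free form of the method of Krejić and Lužanin [12] (see also [4]),

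$$x_{n+1}=x_n-A^{-1}\big(I-\alpha_n(F'(x_n)-A)\big)F(x_n). \tag{1.3}$$

The scalars $\alpha_n$ are meant to bring about convergence. However, the estimates in [3] are linear, and they get worse as $\sup|\alpha_n|$ grows. In [12] the parameter is optimized one step at a time. We ask what a whole sequence can achieve: *how many steps are needed to remove the linear part of every initial error, as a single Newton step does?*

If $F$ is affine, both methods multiply the error by

$$T(\alpha_n)=M(I-\alpha_nJ),\qquad M=I-A^{-1}J. \tag{1.4}$$

We call a block $t=(t_1,\dots,t_n)$ *annihilating* if

$$W(t):=T(t_n)\cdots T(t_1)=0 .$$

If $A$ and $J$ commute, $d$ complex parameters suffice by the Cayley–Hamilton theorem, as for Richardson's iteration. For comparison, Broyden's method needs at most $2d$ steps [8]. We prove that for generic $A$ and $J$ the least length of an annihilating block, and the number of complex annihilating blocks of that length, are

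$$N=\frac{d(d+1)}2,\qquad K_d=N!\prod_{k=1}^d\frac{k^k\,(k-1)!}{(2k-1)!}. \tag{1.5}$$

Zero products in pencils whose variable part has rank one are studied in control theory [1, 5, 14]. The variable part of (1.4) has full rank in general. The closest results known to us are those of Lehalleur and Rimányi [13] (see also [11]). They show that the tuples of $n\ge d$ matrices of order $d$ with zero product form a variety of codimension $N$. This gives the expected length when each factor is taken from its own generic pencil. It does not give a lower bound for a single pencil, where factors may repeat, and it does not give $K_d$.

The motion of indices in Lemma 2.3 is that of Rystsov's extremal automaton with zero [15]. Obtaining real solutions by separating scales is an idea familiar from Schubert calculus [16].

Throughout, the parameters may depend on $A$ and $J$ but not on the starting point. The results describe the limits of the methods, and we do not claim that optimal blocks are cheap to compute.

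Section 2 establishes (1.5), and Section 3 treats real parameters. Section 4 is devoted to the order of local convergence. Examples are collected in Section 5.

## 2 Finite termination

In this section we find the shortest annihilating blocks. Since $A=J(I-M)^{-1}$, we take the pair $(M,J)$ as the data. *Generic* means outside a proper algebraic subset, so almost every real pair is generic.

Put $S(t)=I-tJ$, $S(\infty)=J$ and $T(\infty)=MJ$. A block with entries in $\mathbb P^1=\mathbb C\cup\{\infty\}$ is called *extended*. Let $X_{[k,l]}$ be the upper left $k\times l$ submatrix of $X$, let $X_{[k]}=X_{[k,k]}$, and set

$$\Delta_k(t)=\det S(t)_{[k]},\qquad \Delta=\Delta_1\cdots\Delta_d .$$

A simple zero of $\Delta$ has *type* $k$ if it is a zero of $\Delta_k$. A block of $N$ simple zeros of $\Delta$, repetitions allowed, is *admissible* if:

- it has exactly $k$ entries of type $k$, for each $k$;
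- for $1\le i\le k<d$, exactly $i$ entries of type $k+1$ precede the $i$th entry of type $k$.

For an invertible $M=\operatorname{diag}(m_1,\dots,m_d)$, put $\delta(M)=\max_k|m_{k+1}/m_k|$. The following conditions will be used:

$(C_0)$ The matrices $M_\nu$ are invertible and diagonal, $\delta(M_\nu)\to0$, and $J_\nu\to J$.

$(C_1)$ The polynomial $\Delta$ of $J$ has $N$ distinct zeros.

A subscript $\nu$ refers to the pair $(M_\nu,J_\nu)$. Under $(C_1)$, every $J_{[k]}$ is invertible. Some real symmetric positive definite matrix $J^0$ satisfies $(C_1)$, because the spectra of the leading blocks of a symmetric matrix can be any interlacing lists [10, Section 4.3].

**Lemma 2.1** *For every pair $(M,J)$ and $1\le c\le d$, some extended block $t$ of length $c(c+1)/2$ satisfies $\dim\ker W(t)\ge c$.*

**Proof.** Suppose that a product with kernel of dimension at least $c-1$ has been found, starting from the empty product. We append $c$ factors. If the kernel already has dimension at least $c$, any factors will do.

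Otherwise the range $V$ has dimension $d-c+1$. The $d$ coordinates of $W(t)v$ are linear forms on the Segre embedding of $\mathbb P(V)\times(\mathbb P^1)^c$, a projective variety of dimension $d$. Hence they have a common zero, and the kernel grows. ∎

**Lemma 2.2** *Suppose that $(C_0)$ and $(C_1)$ hold. Let $t^\nu\to\tau$ in $(\mathbb P^1)^n$, with $\dim\ker W_\nu(t^\nu)\ge c$. Then $n\ge c(c+1)/2$. If $c=d$ and $n=N$, then $\tau$ is admissible.*

**Proof.** Fix integers $k_0,\dots,k_n\in\{1,\dots,d\}$. We first show that

$$k_0-d+c\le\sum_{j=1}^n\dim\ker S(\tau_j)_{[k_j,k_{j-1}]}. \tag{2.1}$$

Let $P_j$ be the projection onto the first $k_j$ coordinates, and let $Q_j=I-P_j$. Write $S_j=S_\nu(t_j^\nu)$, rescaled when $\tau_j=\infty$ so that $S_j\to S(\tau_j)$. Let $\gamma_j$ be $\delta(M_\nu)^{1/2}$ times the $k_j$th diagonal entry of $M_\nu$. Then

$$\gamma_jM_\nu^{-1}P_j\to0,\qquad \gamma_j^{-1}M_\nu Q_j\to0 .$$

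On the space of tuples $(v_0,\dots,v_n)$ with $Q_0v_0=0$ and $P_nv_n=0$, consider the linear system

$$P_jS_jv_{j-1}-\gamma_jM_\nu^{-1}P_jv_j=0,\qquad Q_jv_j-\gamma_j^{-1}M_\nu Q_jS_jv_{j-1}=0\qquad(1\le j\le n). \tag{2.2}$$

It is equivalent to $\gamma_jv_j=M_\nu S_jv_{j-1}$. So its solution space is isomorphic to $\ker W_\nu(t^\nu)_{[k_n,k_0]}$, which has dimension at least $k_0-d+c$. The limit system is

$$P_jS(\tau_j)v_{j-1}=0,\qquad Q_jv_j=0\qquad(1\le j\le n). \tag{2.3}$$

Its nullity is the right-hand side of (2.1). Nullity cannot drop in a limit, and (2.1) follows.

Take all $k_j$ equal to $k$. The $j$th term in (2.1) is $1$ if $\tau_j$ has type $k$, and $0$ otherwise. Hence at least $k-d+c$ entries have type $k$. Summing over $k>d-c$ gives $n\ge c(c+1)/2$.

Now let $c=d$ and $n=N$. Then every entry has a type, and exactly $k$ entries have type $k$. Let the $i$th entry of type $k<d$ be in position $l$, and let $b$ entries of type $k+1$ precede it. The matrix $S(\tau_l)_{[k+1]}$ is invertible, so $S(\tau_l)_{[k,k+1]}$ and $S(\tau_l)_{[k+1,k]}$ have rank $k$.

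Taking $k_j=k+1$ for $j<l$ and $k_j=k$ for $j\ge l$ in (2.1), we get
$$k+1\le b+1+(k-i).$$
Taking $k_j=k$ for $j<l$ and $k_j=k+1$ for $j\ge l$, we get
$$k\le(i-1)+(k+1-b).$$
Hence $b=i$. ∎

Next, we show that every admissible block is such a limit, and in only one way.

**Lemma 2.3** *Suppose that $(C_0)$ holds with matrices over $\mathbb K$, and let $\tau\in\mathbb K^N$ be admissible. Then, for large $\nu$, the pair $(M_\nu,J_\nu)$ has an annihilating block $t^\nu\in\mathbb K^N$, with $t^\nu\to\tau$.*

**Proof.** Let $E_0=\{1,\dots,d\}$. If $\tau_j$ has type $k<d$, obtain $E_j$ from $E_{j-1}$ by replacing $k$ with $k+1$. If it has type $d$, delete $d$. By admissibility, each index is alternately removed and inserted, beginning and ending with a removal. So these operations are well defined, and $E_N=\emptyset$.

For a $d\times d$ matrix $X$ supported on $E^c\times E$, put $V_E(X)=(I+X)\mathbb K^E$, where $\mathbb K^E$ is the coordinate subspace. Our unknowns are $t_1,\dots,t_N$ and matrices $X_j,Y_j$ supported on $E_j^c\times E_j$, with $X_j$ strictly upper and $Y_j$ strictly lower triangular. For an invertible diagonal $M$, define

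$$V_j=V_{E_j}(X_j+MY_jM^{-1}),\qquad V_j'=V_{E_j}(M^{-1}X_jM+Y_j).$$

Then $MV'_j=V_j$, $V_0=\mathbb K^d$ and $V_N=0$. It therefore suffices to solve

$$S(t_j)V_{j-1}\subseteq V_j'\qquad(1\le j\le N). \tag{2.4}$$

An inclusion $S(t)V_E(X)\subseteq V_{E'}(Y)$ is expressed by the equations

$$\big[(I-Y)S(t)(I+X)\big]_{pq}=0\qquad(p\notin E',\ q\in E). \tag{2.5}$$

Thus (2.4) is polynomial in the unknowns, in $J$, and in the ratios $m_{k+1}/m_k$. When these ratios are set to zero, the terms $MY_jM^{-1}$ and $M^{-1}X_jM$ vanish. The system then splits into $N$ independent systems (2.5), with $(E,E')=(E_{j-1},E_j)$ and unknowns $(X,t,Y)=(X_{j-1},t_j,Y_j)$. By the implicit function theorem, it is enough to find for each of them a solution with $t=\tau_j$ and an invertible Jacobian.

Let $\tau_j$ have type $k$. Only the $k$th leading minor of $S(\tau_j)$ vanishes. Gaussian elimination therefore gives $S(\tau_j)=L\Pi U$, with $L$ lower and $U$ upper triangular, both invertible. Here $\Pi$ is the matrix of the transposition $(k,k+1)$ if $k<d$, and $\Pi=\operatorname{diag}(1,\dots,1,0)$ if $k=d$.

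The spaces $V_E(X)$ with $X$ strictly upper triangular form the orbit of $\mathbb K^E$ under the upper triangular group. So $U$ acts on them by a smooth invertible change of $X$. Likewise, $L$ acts on the spaces $V_{E'}(Y)$. Hence we may replace $S(t)$ by $\tilde S(t)=L^{-1}S(t)U^{-1}$. Apart from these changes of variables, this only multiplies the matrix of equations (2.5) by invertible matrices.

Now $X=Y=0$, $t=\tau_j$ is a solution, since $\Pi\mathbb K^E\subseteq\mathbb K^{E'}$. The linearization there is

$$(X,h,Y)\longmapsto\big[\Pi X+h\tilde S'(\tau_j)-Y\Pi\big]_{pq}\qquad(p\notin E',\ q\in E).$$

Neither $p$ nor $q$ can equal $k+1$. It follows that $X\mapsto\Pi X$ fills the positions with $p<q$ bijectively, and $Y\mapsto Y\Pi$ fills those with $p>q$ bijectively. The only remaining position is $(k,k)$, where the value is $h\tilde S'(\tau_j)_{kk}$.

Since $\Pi_{[k]}=\operatorname{diag}(1,\dots,1,0)$, the number $\tilde S'(\tau_j)_{kk}$ is the derivative of $\det\tilde S(t)_{[k]}$ at $\tau_j$. This is a nonzero multiple of $\Delta_k'(\tau_j)\ne0$. So the Jacobian is invertible. ∎

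**Lemma 2.4** *Suppose that $(C_0)$ holds. If $s^\nu$ and $t^\nu$ are annihilating for $(M_\nu,J_\nu)$ and tend to the same admissible block $\tau$, then $s^\nu=t^\nu$ for large $\nu$.*

**Proof.** Otherwise, along a subsequence, $(s^\nu-t^\nu)/\|s^\nu-t^\nu\|\to h\neq0$. Choose $j$ with $h_j\ne0$, and let $k$ be the type of $\tau_j$.

Take $k_0=\dots=k_N=k$. Denote by $\mathcal L_\nu(t)$ and $\mathcal L(t)$ the square matrices of (2.2) and (2.3), formed with a variable block $t$. They are affine in $t$, and the coefficients of $\mathcal L_\nu$ tend to those of $\mathcal L$. The matrices $\mathcal L_\nu(s^\nu)$, $\mathcal L_\nu(t^\nu)$ and $\mathcal L(\tau)$ all have nullity exactly $k$, so their left and right null spaces converge.

Let $y$ and $z$ be left and right null vectors of $\mathcal L(\tau)$. Choose $y_\nu\to y$ and $z_\nu\to z$ with $y_\nu^T\mathcal L_\nu(t^\nu)=0$ and $\mathcal L_\nu(s^\nu)z_\nu=0$. Then

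$$y_\nu^T\big(\mathcal L_\nu(s^\nu)-\mathcal L_\nu(t^\nu)\big)z_\nu=0 .$$

Dividing by $\|s^\nu-t^\nu\|$ and passing to the limit, we get $y^T(\partial_h\mathcal L)z=0$. As $y$ is arbitrary, $(\partial_h\mathcal L)z$ lies in the range of $\mathcal L(\tau)$.

Take for $z$ the tuple whose only nonzero member is $v_{j-1}=(\xi,0)$, where $\xi$ spans $\ker S(\tau_j)_{[k]}$. By (2.3), the vector $-h_jJ_{[k]}\xi=-h_j\xi/\tau_j$ lies in the range of $I-\tau_jJ_{[k]}$. This is impossible, because $1/\tau_j$ is a simple eigenvalue of $J_{[k]}$. ∎

We can now prove the main result.

**Theorem 2.5** *For a generic pair $(M,J)$ the following hold.*

*(i) For $1\le c\le d$, the least length of an extended block with $\dim\ker W(t)\ge c$ is $c(c+1)/2$. In particular, no annihilating block is shorter than $N$.*

*(ii) There are exactly $K_d$ extended annihilating blocks of length $N$, and all their entries are finite.*

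*Moreover, there is a nonempty open set $\mathcal O$ of generic real pairs for which these $K_d$ blocks are real, $\|M\|<1$, and $\|T(t_j)\|<1$ for each of their entries $t_j$.*

**Proof.** We first count the admissible blocks under $(C_1)$. Write the position of the $i$th entry of type $k$ in the cell $(i,\,i+d-k)$. Admissibility says exactly that rows and columns increase. Hence the admissible sequences of types correspond to the standard shifted tableaux of shape $(d,d-1,\dots,1)$.

By Thrall's formula [17], a shifted shape $\lambda$ has
$$\frac{|\lambda|!}{\prod_i\lambda_i!}\prod_{i<j}\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}$$
standard tableaux. Here this is $N!\prod_k(k-1)!/(2k-1)!$. Each of the $k$ entries of type $k$ can be any of the $k$ zeros of $\Delta_k$. So there are $K_d$ admissible blocks.

Consider any sequence satisfying $(C_0)$ with limit $J^0$. By Lemmas 2.1–2.4 and the compactness of $(\mathbb P^1)^n$, assertions (i) and (ii) hold for all large $\nu$. Hence there is $\varepsilon>0$ such that they hold whenever $\|J-J^0\|<\varepsilon$ and $M$ is invertible and diagonal with $\delta(M)<\varepsilon$. We may take $\varepsilon<1$.

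The assertions are invariant under simultaneous similarity, and such an $M$ has simple eigenvalues. So they hold on a nonempty Euclidean open set of pairs. The set of pairs on which they hold is defined by polynomial equations, Boolean operations and quantifiers, so it is constructible by Chevalley's theorem [9]. A constructible set with nonempty Euclidean interior contains a nonempty Zariski open set. This proves (i) and (ii).

Finally, apply the same argument to real sequences, using Lemma 2.3 with $\mathbb K=\mathbb R$. We obtain an open set of real pairs whose $K_d$ blocks are real and uniformly bounded. Multiplying $M$ by a small positive number does not change the blocks, and it yields the norm inequalities. ∎

## 3 Real damping parameters

In this section we consider pairs that need not be generic, and parameters that must be real. Multiplying on both sides by a product of least rank is a standard device in mortality problems [2]. Invariant cones in exterior powers also occur as obstructions to the controllability of bilinear systems [6, 7].

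**Theorem 3.1** *Suppose that $A$, $J$ and $A-J$ are invertible. Then an annihilating block with finite complex entries exists. If $A$ and $J$ are real, exactly one of the following holds.*

*(a) A real annihilating block exists.*

*(b) For some even $r$ with $2\le r\le d$ and some sign $\sigma$, there is a nonempty convex cone $\mathcal K\subseteq\Lambda^r\mathbb R^d\setminus\{0\}$ such that $\sigma\,\Lambda^rT(t)\,\mathcal K\subseteq \mathcal K$ for all $t\in\mathbb R$.*

**Proof.** Clearly (b) excludes (a). Suppose that no block over $\mathbb K$ is annihilating. Let $W_0$ be a product over $\mathbb K$ of least rank $r\ge1$, and write $\Lambda^rW_0=\xi\eta^T$. Put

$$f_n(t)=\eta^T\Lambda^rW(t)\,\xi\qquad(t\in\mathbb K^n).$$

Since $\Lambda^r(W_0W(t)W_0)=f_n(t)\Lambda^rW_0$, the minimality of $r$ shows that $f_n$ has no zero in $\mathbb K^n$.

Let $\mathcal E_n$ be the linear span of the matrices $\Lambda^rW(t)$, $t\in\mathbb K^n$. Taking the leading coefficient in the first parameter gives $\mathcal E_n\Lambda^r(MJ)\subseteq\mathcal E_{n+1}$. As $MJ$ is invertible and the dimensions are bounded, equality holds for some $n$.

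For this $n$, the coefficient of $t_1^r$ in $f_{n+1}$ is not identically zero, since otherwise $f_{n+1}$ would vanish. Fixing the other variables suitably, we get a polynomial of degree exactly $r$ with no zero in $\mathbb K$. Hence $\mathbb K=\mathbb R$ and $r$ is even.

Let $\sigma_n$ be the constant sign of $f_n$. The identity
$$\eta^T\Lambda^r\big(W(s)W_0W(t)\big)\xi=f_m(s)f_n(t)$$
shows that $\sigma_m\sigma_n$ depends only on $m+n$. Thus $\sigma_n=\sigma_0\sigma^n$, where $\sigma=\sigma_0\sigma_1$. Let $\mathcal K$ consist of the positive combinations of the vectors $\sigma^n\Lambda^rW(t)\xi$, with $n\geq0$ and $t\in\mathbb R^n$. This cone is invariant, and $\sigma_0\eta^T$ is positive on it. So (b) holds. ∎

A step with $\alpha_n=0$ needs no divided difference, so it is also natural to count only the nonzero parameters.

**Proposition 3.2** *(i) Let the pair be real, and let $M$ have real nonzero eigenvalues of distinct moduli. Use a real eigenbasis ordered by decreasing modulus, and suppose that $\Delta$ has a real simple zero of every type. Then some real annihilating block has exactly $N$ nonzero entries.*

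*(ii) For almost every real pair, every annihilating block has at least $N$ nonzero entries.*

*(iii) For almost every pair of real symmetric matrices $A,J$ with $J$ positive definite, the least number of nonzero entries in a real annihilating block is $N$.*

**Proof.** For (i), apply Lemma 2.3 with $M_\nu=M^\nu$ and $J_\nu=J$, and note that $M^\nu S(t)=T(0)^{\nu-1}T(t)$.

For (ii), we may assume that $M$ is invertible. Fix $n<N$ and positive integers $p_1,\dots,p_n$. The pairs for which
$$M^{p_n}S(t_n)\cdots M^{p_1}S(t_1)=0$$
has a solution in $(\mathbb P^1)^n$ form an algebraic set, since $(\mathbb P^1)^n$ is projective. The proof of Lemma 2.2 applies with $M_\nu^{p_j}$ and $\gamma_j^{p_j}$ in the $j$th equation. Hence this set misses $(M,J^0)$ when $M$ is real and diagonal with small $\delta(M)$. It is therefore null among real pairs, and also among symmetric pairs. A countable union gives (ii).

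In (iii), the pair $(M,J)$ is similar to the symmetric pair $(\tilde M,J)$, where $\tilde M=I-J^{1/2}A^{-1}J^{1/2}$. This change of variables preserves null sets, so the lower bound has just been proved. Almost every $\tilde M$ has nonzero eigenvalues of distinct moduli. In its orthonormal eigenbasis, $(C_1)$ holds for almost every $J$, because it holds for $J^0$. The zeros of $\Delta$ are real by symmetry, so (i) applies. ∎

## 4 Local convergence

In this section we return to nonlinear equations, with $\mathbb K=\mathbb R$. The R-order of a sequence converging to $x^*$ is $\liminf_n(-\log\|x_n-x^*\|)^{1/n}$. The following conditions will be used:

$(H_0)$ $F(x^*)=0$ and $F'(x^*)=J$.

$(H_1)$ $\|F'(x)-F'(y)\|\le L\|x-y\|$ for $x,y\in D$.

$(H_2)$ $\|[x,y;F]-J\|\le L(\|x-x^*\|+\|y-x^*\|)$ for $x,y\in D$.

$(H_3)$ $q_0:=\sup_n\|T(\alpha_n)\|<1$.

As in [3], any divided difference satisfying $(H_2)$ is allowed. The local theorems of [3] assume $\|M\|(1+\|J\|\sup_n|\alpha_n|)<1$, which implies $(H_3)$.

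**Theorem 4.1** *Suppose that $(H_0)$–$(H_2)$ hold and that $t$ is a real annihilating block of length $m$. Let $x_0$ be close enough to $x^*$. Then method (1.3), with $t$ repeated periodically, converges with R-order at least $2^{1/m}$. Method (1.2), with $(0,t)$ repeated periodically, converges with R-order at least $2^{1/(m+1)}$.*

**Proof.** Put $e_n=x_n-x^*$ and $G(\alpha)=A^{-1}(I-\alpha(J-A))$. Let $B_n$ denote $[x_{n-1},x_n;F]$ or $F'(x_n)$, according to the method. Then

$$e_{n+1}=T(\alpha_n)e_n-G(\alpha_n)\big(F(x_n)-Je_n\big)+\alpha_nA^{-1}(B_n-J)F(x_n). \tag{4.1}$$

The last two terms are $O(\|e_n\|^2)$ for (1.3). For (1.2) they are $O(\|e_n\|^2+|\alpha_n|\|e_n\|\|e_{n-1}\|)$, and the first parameter of each cycle is zero.

If a cycle starts with a small error $e$, induction shows that all errors in the cycle are $O(\|e\|)$ and all these remainders are $O(\|e\|^2)$. Since $W(t)=0$, the cycle ends with an error of norm at most $C\|e\|^2$. The assertions follow. ∎

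Next, we show that no other prescribed sequence satisfying $(H_3)$, periodic or not, can do essentially better.

**Theorem 4.2** *Let $(M,J)$ be a generic real pair, and let the real sequence $\{\alpha_n\}$ satisfy $(H_3)$. Fix $L>0$ and one of the methods (1.2), (1.3). Then there are problems satisfying $(H_0)$–$(H_2)$, with starting points arbitrarily close to $x^*$, for which the iterates converge to $x^*$ with R-order at most $2^{1/N}$.*

**Proof.** Take $x^*=0$. By genericity, $M$ and $J$ are invertible and have no common eigenvector, and $J$ and $J-A$ have no common eigenvalue. By $(H_3)$, the parameters are bounded. Theorem 2.5(i) and compactness then give $c>0$ such that

$$\|W_n\|\ge c\quad\text{for all }n,\qquad\text{where } W_n=T(\alpha_{n+N-1})\cdots T(\alpha_{n+1}). \tag{4.2}$$

Call $(\alpha_n,v)$, with $v\neq0$, *$\theta$-fast* if $\|T(\alpha_n)v\|\le\theta\|v\|$. As $\theta\to0$, this forces $1/\alpha_n$ to approach the spectrum of $J$, and $v/\|v\|$ to approach the set of its eigenvectors. In particular, there is $c_1$ such that $\|G(\alpha_n)^{-1}\|\le c_1$ for all $\theta$-fast pairs with small $\theta$.

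We claim that for each $\eta>0$ there are $\theta\in(0,\eta)$, as small as we wish, and $C_\eta$ with the following property. If $(\alpha_n,v)$ is $\theta$-fast and $v=T(\alpha_{n-1})u$, then some linear functional $\ell$ satisfies

$$\ell(v-u)=1,\qquad\|\ell\|\le C_\eta/\|v\|,\qquad|\ell(Jv)|\le\eta. \tag{4.3}$$

Indeed, $\|v-u\|\ge(1-q_0)\|u\|\ge(1-q_0)\|v\|$. If $\|Jv\|\le\eta\|v-u\|$, take $\ell$ of least norm with $\ell(v-u)=1$.

In the other case $\|u\|/\|v\|$ is bounded, and for small $\theta$ the angle between the lines spanned by $Jv$ and $v-u$ is bounded below. If it were not, a limit would give an eigenvector $v$ of $J$ and a vector $u$ parallel to $v$ with $v=M(I-aJ)u$ for some $a$. Then $v$ would also be an eigenvector of $M$. So in this case we can take $\ell(Jv)=0$, and the claim is proved.

We now construct the iterates together with the values of $F$. The constants $\eta\le1/4$ and $\varepsilon>0$ will be fixed below, in this order. Fix $q$ with $\max(q_0,1/2)<q<1$. Take a small $x_0$ with $T(\alpha_0)x_0\ne0$, and put $x_{-1}=2x_0$.

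In an *ordinary* step $n$ we prescribe $F(x_n)=Jx_n$ and $B_n=J$. We take ordinary steps until $(\alpha_n,x_n)$ is $\theta$-fast for some $n\ge1$. Then we perform a *group* of $N\ge3$ steps, in which we prescribe

$$F(x_n)=Jx_n+g_n,\qquad \|g_n\|=\varepsilon\|x_n\|^2,\qquad F(x_{n+1})=Jx_{n+1},$$
$$B_n=J+g_n\ell,\qquad B_{n+1}=J-g_n\ell' .$$

For (1.3), put $\ell=\ell'=0$. For (1.2), take $\ell$ from (4.3) with $(u,v)=(x_{n-1},x_n)$, and take $\ell'$ of least norm with $\ell'(x_{n+1}-x_n)=1$. The secant equations then hold. The other $N-2$ steps of the group are ordinary, and the procedure resumes at $x_{n+N}$.

By (4.1), we have in turn

$$x_{n+1}=T(\alpha_n)x_n-G(\alpha_n)g_n+\alpha_n\,\ell(Jx_n+g_n)\,A^{-1}g_n,$$
$$x_{n+2}=T(\alpha_{n+1})x_{n+1}-\alpha_{n+1}\,\ell'(Jx_{n+1})\,A^{-1}g_n .$$

For small $\varepsilon$ it follows that $|\ell(g_n)|\le\eta$, $\|x_{n+1}\|\le2\theta\|x_n\|$, $\|\ell'\|\le2/\|x_n\|$ and $\|x_{n+2}\|\le q\|x_{n+1}\|$. Hence

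$$\big\|x_{n+N}-W_n\big(T(\alpha_n)x_n-G(\alpha_n)g_n\big)\big\|\le c_2\eta\|g_n\|,$$

with $c_2$ independent of $\eta$. Fix $\eta\le c/(2c_1c_2)$.

By (4.2), $\|W_nG(\alpha_n)\|\ge c/c_1$. Choose $g_n$ in a direction where this operator norm is attained. For one of the two signs of $g_n$, the triangle inequality gives

$$\|x_{n+N}\|\ge\frac{c\,\varepsilon}{2c_1}\|x_n\|^2. \tag{4.4}$$

All iterates are therefore nonzero, and $\|x_{n+1}\|\le q\|x_n\|$ for every $n$. So the balls with centers $x_n$ and radii $\kappa\|x_n\|$ are disjoint when $0<\kappa<(1-q)/(1+q)$. Let $\psi$ be a smooth function equal to $1$ near $0$ and supported in the ball of radius $\kappa$. Summing over the first indices of the groups, define

$$F(x)=Jx+\sum_n g_n\,\psi\!\left(\frac{x-x_n}{\|x_n\|}\right).$$

The series converges in $C^1$, and its partial sums have second derivatives bounded by $C\varepsilon$. Thus $(H_0)$ and $(H_1)$ hold for small $\varepsilon$. Moreover, $F$ takes the prescribed values, and $F'(x_n)=J$.

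For (1.2), set $[x_{n-1},x_n;F]=B_n$. In all other cases use $\int_0^1F'(x+s(y-x))\,ds$. By the bounds on $\ell$ and $\ell'$, condition $(H_2)$ holds for small $\varepsilon$.

Finally, put $w_n=C'-\log\|x_n\|$, with $C'$ large. Outside the groups, for $n\geq 1$, we have $w_{n+1}\le w_n+\log(1/\theta)\le2^{1/N}w_n$. Across a group, (4.4) gives $w_{n+N}\le2w_n$. Since $w_n$ increases, $w_n=O(2^{n/N})$. ∎

Shrink $\mathcal O$ so that its pairs satisfy the genericity assumptions of Theorem 4.2. Theorems 2.5, 4.1 and 4.2 then give the following result.

**Corollary 4.3** *Let $(M,J)\in\mathcal O$. Among prescribed real sequences satisfying $(H_3)$, the best R-order that can be guaranteed under $(H_0)$–$(H_2)$ is exactly $2^{1/N}$ for method (1.3). For method (1.2) it lies between $2^{1/(N+1)}$ and $2^{1/N}$.*

We have not determined the exact value within this last interval.

## 5 Numerical Examples

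In this section we illustrate the results with examples that can be checked by hand.

**Example 1** Let

$$J=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad A^{-1}=\begin{pmatrix}-2&-1\\1&-1\end{pmatrix},\qquad\text{so that}\qquad M=\begin{pmatrix}3&2\\-1&3\end{pmatrix}.$$

The spectral radius of $M$ is $\sqrt{11}$, so the undamped linear iteration diverges. The matrices $S(1/2)$ and $S(1)$ select the first and the second coordinate, respectively, and

$$MS(t)M=\begin{pmatrix}7-5t&12-18t\\-6+9t&7-16t\end{pmatrix}.$$

This gives the $K_2=4$ annihilating blocks

$$(\tfrac12,\tfrac75,\tfrac12),\qquad(1,\tfrac7{16},1),\qquad(1,\tfrac23,\tfrac12),\qquad(\tfrac12,\tfrac23,1).$$

By Theorem 4.1, method (1.2) with period $(0,\frac12,\frac75,\frac12)$ converges locally with R-order at least $2^{1/4}$, for every $F$ satisfying $(H_0)$–$(H_2)$.

**Example 2** For $d=3$ the admissible sequences of types are $(3,2,3,1,2,3)$ and $(3,2,1,3,2,3)$. Each is realized by $1\cdot2^2\cdot3^3=108$ blocks, so $K_3=216$. The next values are $K_4=331\,776$ and $K_5=24\,710\,400\,000$.

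**Example 3** Real termination can fail on an open set even though $J$ has positive eigenvalues. Let

$$J=\begin{pmatrix}0&-1&0\\1&0&-10\\0&1&6\end{pmatrix},\qquad M=\operatorname{diag}(2,2,0).$$

The eigenvalues of $J$ are $1,2,3$, and $\Delta_2(t)=1+t^2$. Let $\omega$ be the exterior product of the first two basis vectors. The matrices $(1+t^2)^{-1}\Lambda^2T(t)$, $t\in\mathbb R$, are uniformly bounded, have range $\mathbb R\omega$, and map $\omega$ to $4\omega$. Hence a narrow cone around $\omega$ is invariant for this pair and for all nearby pairs. None of them has a real annihilating block, although the generic ones have $216$ complex annihilating blocks of length six.

**Example 4** The invertibility of $A-J$ cannot be dropped from Theorem 3.1. If $M=\operatorname{diag}(1/2,0)$ and $J$ exchanges the two coordinates, then $T(t)(1,0)^T=(1/2,0)^T$ for every finite $t$.
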